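# The Communication Cost of Byzantine-Resilient Distributed Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Byzantine-resilient algorithms for $d$-dimensional optimization often filter each component separately. Their error guarantee is then of order $\sqrt d$ times the spread of the local minimizers. On complete networks this factor can be removed cheaply. We show that on multi-hop networks with untrusted relays, removing it can require exponential communication. If each link carries $B$ bits in total, there are robust networks of at most $N$ agents on which the best possible factor is
$$\Theta\Big(\sqrt{\min\{d,\log N\}/\log B}\Big),$$
from polynomial budgets up to the point where this expression becomes constant. The lower bound holds for all interactive algorithms, even with known topology, unlimited computation and a public random seed, and for an arbitrarily small constant fraction of Byzantine in-neighbors. The matching algorithm uses only scalar consensus and needs only $(2F+1)$-robustness. In particular, component-wise filtering is optimal up to $\sqrt{\log d}$ among all algorithms whose communication is polynomial in $d$.

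## I. Introduction

When some agents in a network are Byzantine, the others cannot in general find the exact minimizer of the sum of their cost functions. In one dimension they can still agree on a point between their local minimizers [4], [5]. Kuwaranancharoen, Xin and Sundaram [1] obtained a guarantee in $d$ dimensions. Their agents first agree on an *auxiliary point* by running scalar resilient consensus on each component, and then converge to a ball around that point. The later analyses [2], [3] keep this component-wise auxiliary point.

Suppose the local minimizers lie in a ball of radius $\rho$. Component-wise consensus only places the auxiliary point in the enclosing cube, so it may be $\rho\sqrt d$ away from the center. The convergence region inherits this loss, and [1] leaves open how far the region can be reduced.

The known ways of avoiding the loss need dense networks. Iterative consensus inside the convex hull requires neighborhoods that grow with $d$ [8], and this requirement can be traded against accuracy by splitting the coordinates into blocks [9]. On complete networks, agreement within a constant multiple of the minimum enclosing ball, a condition introduced in [10], is possible at optimal resilience by exchanging $d$-dimensional vectors [11]. These results leave open whether a better filter could do the same over many hops. Communication lower bounds are known for fault-free convex optimization [13] and for exact multivalued agreement [12], but they do not address this question.

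In this paper, we determine the tradeoff between communication and the size of the convergence region. We construct bounded-degree robust networks on which the scalar problem is solved by one pass of medians, but on which **every** algorithm that sends $\mathrm{poly}(d)$ bits per link loses a factor $\Omega(\sqrt{d/\log d})$. A dimension-free guarantee needs $2^{\Omega(d)}$ bits. This covers any filter, any auxiliary state, and any use of gradients. We also give an algorithm that matches the bound.

We extend the model of [1] by allowing *relays*, which have no cost function, as is common in resilient estimation [7]. The algorithm applies with or without relays. The lower bound for all algorithms uses them. For networks without relays, we prove the bound only for schemes that use scalar consensus as a black box.

## II. Notation and Terminology

### A. General Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(c,\rho)$ for a closed ball, and $P$ for the projection onto $\mathcal B(0,1)$. Logarithms are natural unless marked otherwise. The letter $K$ denotes constants that depend only on the robustness parameter $r$ below and may change from line to line.

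Throughout, $g\sim\mathcal N(0,I_d/d)$, so $\mathbb E\|g\|\le1$. We use Gaussian concentration [14]. If $\psi$ is 1-Lipschitz and $\Pr(g\in A)\ge1/2$, then
$$\Pr\big(\psi(g)>\mathbb E\psi(g)+u\big)\le e^{-du^2/2},\qquad \Pr\big(\mathrm{dist}(g,A)\ge u\big)\le e^{-du^2/2}.\tag{1}$$
For $d\ge64$ and any $z$, Anderson's inequality and Chebyshev's inequality for $\|g\|^2$ give
$$\Pr\big(\|g/2\|\le1\text{ and }\|g/2-z\|\ge1/4\big)\ge5/6.\tag{2}$$

### B. Graph Theory

The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with at most $N$ agents.

**Definition 1** ([6], [7]). A set of agents is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside it. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. It is *strongly $r$-robust with respect to $\mathcal S$* if every nonempty subset of $\mathcal V\setminus\mathcal S$ is $r$-reachable.

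### C. Adversarial Behavior

Byzantine agents may send arbitrary messages, different on each link. The other agents are *regular* and form a nonempty set $\mathcal R$. The Byzantine set is *$F$-local*, where $F\ge1$, if every regular agent has at most $F$ Byzantine in-neighbors.

The adversary knows the network, the functions and the algorithm. A randomized algorithm draws a public seed after the functions are fixed. The adversary sees the seed before choosing the Byzantine set and its behavior.

## III. Problem Formulation

Each agent $v_i$ in a set $\mathcal S\subseteq\mathcal V$ of *sources* has a convex function $f_i:\mathbb R^d\to\mathbb R$ with a minimizer $x_i^*$. The remaining agents are relays. The setting of [1] is $\mathcal S=\mathcal V$. The regular agents seek a solution $x^*$ of
$$\min_x\sum_{v_i\in\mathcal R\cap\mathcal S}f_i(x).$$

Let $\rho$ be the radius of the smallest ball containing $x^*$ and the minimizers $x_i^*$ of the regular sources. In the setting of [1], the convergence ball $\mathcal B(\hat x,R^*)$ contains all of these points [1, Proposition 3]. Thus $\rho\le R^*$ for every choice of the auxiliary point $\hat x$.

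**Definition 2.** An algorithm has *budget* $B$ if it runs for $T$ synchronous rounds and sends $b\ge1$ bits per link per round, with $bT\le B$. Given a precision $\epsilon\in(0,1/16]$, it achieves *factor* $C$ if every regular agent's output is within $C\rho+\epsilon$ of $x^*$, against every $F$-local adversary. A randomized algorithm must have this property with probability at least $2/3$ over the seed, for each choice of functions.

The agents may know the whole network, follow different rules, and use unlimited memory and computation.

## IV. A Resilient Distributed Optimization Algorithm

The algorithm has an integer parameter $1\le s\le d$. Split the coordinates into $\lceil d/s\rceil$ blocks of size at most $s$. For block $j$, fix a $1/2$-net $\mathcal U_j$ of its unit sphere with $|\mathcal U_j|\le5^s$. Let $Q$ be a common orthogonal matrix, and let $Q_jx$ be the $j$-th block of $Qx$. Splitting into blocks appears in [9], and the use of a random rotation follows [15].

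**Algorithm 1** (Block-Directional Filtering).

1. Each source computes $x_i^*$.
2. For every $j$ and $u\in\mathcal U_j$, the agents run scalar resilient consensus on the source values $\langle u,Q_jx_i^*\rangle$.
3. An agent whose current scalar values are $y_{j,u}$ computes
$$z_j=\arg\min_w\sum_{u\in\mathcal U_j}(\langle u,w\rangle-y_{j,u})^{2s}$$
and takes $Q^\top(z_1,z_2,\dots)$ as its estimate.

This uses at most $d\,5^s$ scalar runs. With $s=1$ and $Q=I$, it computes the auxiliary point of [1].

In Step 2, one may use any routine whose values converge to a common limit in the range of the regular sources' values. One such routine is as follows. Relays start at $1$. For $N$ rounds, sources repeat their values, and each relay takes the minimum of its own value and the $(F+1)$-th smallest value it receives. All agents then run the W-MSR algorithm of [6].

## V. Assumptions and Main Results

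**Assumption 1.** Each $f_i$ is convex, and its set of minimizers is nonempty and contained in $\mathcal B(0,1)$.

The unit ball only fixes the scale for counting bits.

**Assumption 2.** For some $r\ge2F+1$, the graph is $r$-robust and strongly $r$-robust with respect to $\mathcal S$. The Byzantine set is $F$-local.

Strong robustness is vacuous when $\mathcal S=\mathcal V$. In general it forces $\mathcal R\cap\mathcal S\ne\emptyset$, since $\mathcal R$ is not $r$-reachable.

### A. Convergence to Consensus

**Theorem 1** (Upper bound). *Under Assumptions 1 and 2, the regular agents' estimates in Algorithm 1 converge to a common point $z$ with*
$$\|z-x^*\|\le K\rho\sqrt{d/s}.$$
*If $Q$ is uniformly random, then with probability at least $1-1/N$, against all adversaries simultaneously,*
$$\|z-x^*\|\le K\rho\sqrt{1+\log(Nd)/s}.$$

*Proof.* Consider one scalar run, and let $[\alpha,\beta]$ be the range of the regular sources' values. No regular value falls below $\alpha$. If the set of regular relays with value above $\beta$ is nonempty, it is $(2F+1)$-reachable. One of its members then hears $F+1$ regular values that are at most $\beta$, and leaves the set permanently. After $N$ rounds, all regular values therefore lie in $[\alpha,\beta]$.

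On a $(2F+1)$-robust graph with an $F$-local adversary, W-MSR converges to a common value in the range of the regular initial values [6]. The objective in Step 3 is strictly convex and coercive, and its minimizer is continuous in $y$. Hence the estimates have a common limit $z$.

Fix a regular source $v_1$ and put $D_j=\max_i\|Q_j(x_i^*-x_1^*)\|\le2\rho$, where the maximum is over regular sources. In the limit, all residuals in Step 3 at $w=Q_jx_1^*$ have absolute value at most $D_j$. The residuals at $z_j$ are thus at most $(5^s)^{1/2s}D_j=\sqrt5D_j$. Since $\|w\|\le2\max_{u\in\mathcal U_j}\langle u,w\rangle$, we get $\|z_j-Q_jx_1^*\|\le7D_j$. Therefore
$$\|z-x^*\|\le2\rho+7\Big(\sum_jD_j^2\Big)^{1/2},\tag{3}$$
which gives the first bound.

For random $Q$, apply concentration on the sphere [14] and a union bound over blocks and pairs of sources. With probability at least $1-1/N$, every difference $w$ of two source minimizers satisfies
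$$\|Q_jw\|^2\le K\|w\|^2\,(s+\log(Nd))/d\quad\text{for all }j.$$
Substituting into (3) gives the second bound. ∎

### B. How Small Can the Convergence Region Be?

We now state the main result. Since $r/F$ is arbitrary, it holds for any fixed fraction of Byzantine in-neighbors, however small.

**Theorem 2** (Lower bound). *For every $r\ge2F+1$ there is a constant $K$ such that the following holds whenever $B\ge2$ and $K\log B\le d\le B$. Put $\rho_0=K\sqrt{(\log B)/d}$.*

*(a) There is a network satisfying Assumption 2, with at most $e^{K\log d\log B}$ agents, on which every deterministic algorithm with budget $B$ has an execution in which $\rho\le\rho_0$ and some regular agent's output is at distance at least $1/8$ from $x^*$.*

*(b) There is a network satisfying Assumption 2, with at most $e^{Kd}$ agents, on which every randomized algorithm with budget $B$ admits a fixed choice of functions for which the adversary can force such an execution with probability at least $3/4$.*

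*Both networks have in-degree at most $4r$. The functions can be taken to be $\|x-x_i^*\|^2$, or $\|x-x_i^*\|$ if bounded subgradients are required.*

The proof is in the Appendix, and we outline it here. The network is a tree of relays with sources at the leaves. Its root broadcasts to everyone and can ask adaptive questions.

**Step 1:** We call a subtree *vague at scale $a$* if it can answer all questions so that, for a typical point $c$ of a Gaussian cloud of radius $a$, its answers could have come from regular sources close to $c$.

**Step 2:** We combine $\mathrm{poly}(B)$ vague subtrees into one that is vague at a scale larger by a constant factor. We sample candidate points from the larger cloud and make each subtree responsible for a few of them. A few points fit in a smaller cloud. Adaptive questions can eliminate some candidates, but only a small fraction. Moreover, $O(B)$ bits cannot distinguish the surviving candidates from the whole cloud.

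**Step 3:** We repeat this construction. The scale grows geometrically, while the distance from $c$ to the sources grows by only $Ka\sqrt{(\log B)/d}$ at scale $a$. This proves (a).

**Step 4:** We add a layer that lets the adversary choose the effective inputs while the true functions stay fixed. This proves (b).

The two theorems match.

**Corollary 1.** *Let $D=\min\{d,\log N\}$. Suppose that $B\ge\max\{K,d,\log N,\log(1/\epsilon)\}^{10}$ and $D\ge K\log B$. There is a network of at most $N$ agents, satisfying Assumption 2, on which the best factor achievable with budget $B$ is*
$$\Theta\big(\sqrt{D/\log B}\big).$$
*On the network of Theorem 2(a), the best deterministic factor is $\Theta(\sqrt{d/\log B})$. The implied constants depend only on $r$.*

*Proof.* Theorem 2 forces $C\rho_0+\epsilon\ge1/8$, so $C\ge1/(16\rho_0)$. For the first claim, apply part (b) with minimizers in a coordinate subspace of dimension $\min\{d,\lfloor(\log N)/K\rfloor\}$. For the second, apply part (a).

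For the upper bounds, use the following scalar routine on the tree networks of the Appendix. Each relay takes the median of the values from its children. The $2r-1$ root agents include at most $F$ Byzantine agents, so they can agree on the list of their values [16]. They broadcast its median, and every agent takes the majority.

By the proof of (3), rounding the scalars to $K\log(d/\epsilon)$ bits adds at most $\epsilon$ to the error. The two trees have height at most $K\log N$ and $K\log d\log B$, respectively. Algorithm 1 with $s=\lfloor\frac12\log_5B\rfloor$ therefore fits in the budget, and Theorem 1 applies. ∎

Without relays, the same tradeoff holds for schemes that rely only on the range guarantee of scalar consensus.

**Proposition 1.** *Let $\mathcal S=\mathcal V$ and $d\ge64$. Suppose a deterministic scheme adaptively chooses $m$ measurable functions $\psi$, learns for each a number in the range of $\psi(x_i^*)$ over the regular agents, and computes its output from those numbers. Put $\rho_1=\sqrt{\log(8m)/d}$. With $2m$ regular agents, there are functions and valid answers for which $\rho\le\rho_1$ and the error is at least $1/4-\rho_1$.*

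*Proof.* Answer each query with a median $\mu$ of $\psi(P(g/2))$, and let $z$ be the resulting output. By (1) and (2), there is a point $c$ with $\|c\|\le1$ and $\|c-z\|\ge1/4$ whose distance to each of the $2m$ sets $\{\psi\circ P\le\mu\}$ and $\{\psi\circ P\ge\mu\}$ is less than $\rho_1$. Choose a point $w\in\mathcal B(c,\rho_1)$ in each set, and give one agent the function $\|x-Pw\|^2$. All the answers are valid, and $\mathcal B(c,\rho_1)$ contains $x^*$ and every $x_i^*$. ∎

## VI. Conclusion and Future Work

We determined how the size of the convergence region depends on dimension, network size and communication. In networks with untrusted relays, the $\sqrt d$ loss of the component-wise auxiliary point is unavoidable, up to a factor $\sqrt{\log d}$, for algorithms with polynomial communication.

We have not proved a lower bound for all algorithms when every agent is a source, when all links are bidirectional, or when random choices are hidden from the adversary. These cases remain for future work.

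## Appendix

### A. Additional Lemmas

Put $k=\lceil r/F\rceil-1\ge2$, so that $r\le(k+1)F\le2r$. A *tree* is a finite rooted tree in which every non-leaf vertex has $k+1$ children. An *honest subtree* at a vertex $v$ is obtained by keeping $v$ and, recursively, at least $k$ children of every kept non-leaf vertex.

A tree defines a network as follows. Replace the root by a complete graph on $2r-1$ agents, and every other vertex by $F$ agents. Each agent at a non-root vertex sends to every agent at its parent. Each root agent sends to every other agent. The sources are the agents at the leaves. All in-degrees are at most $4r$.

**Lemma 1.** *This network is $r$-robust and strongly $r$-robust with respect to $\mathcal S$. The agents outside an honest subtree at the root form an $F$-local set.*

*Proof.* A nonempty set that is not $r$-reachable omits at most $r-1$ of the $2r-1$ root agents. Any two such sets therefore intersect. In a nonempty set of relays, a deepest member has $(k+1)F\ge r$ in-neighbors outside the set. Finally, an agent in an honest subtree hears from at most one omitted vertex. ∎

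The next lemma is the standard composition of near-unanimity operations; compare [17].

**Lemma 2.** *For $n>k$ there is a tree of height at most $K\log n$, called the $n$-gadget, whose leaves (its ports) are labeled by $k$-subsets of $\{1,\dots,n\}$. For each $i$, it has an honest subtree at its top in which every port's label contains $i$.*

*Proof.* Label the top by $\{1,\dots,n\}$. If a vertex has a label $A$ with $|A|>k$, split $A$ into $k+1$ nonempty parts of nearly equal size. Label each child by $A$ with a different part removed. These labels have between $k$ and $(1-\frac1{2k+2})|A|$ elements, which bounds the height. The vertices whose labels contain $i$ form an honest subtree. ∎

### B. Proof of Theorem 2

Fix a tree and a deterministic algorithm on its network. We consider only executions in which the regular agents form an honest subtree at the root. A leaf has *input* $x\in\mathbb R^d$ if all of its agents have the function from Theorem 2 with minimizer $Px$.

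**Step 1: Histories and vagueness.** The *answer* of a non-root vertex in round $t$ is the tuple of messages it sends to its parent. The answer of the root is the tuple of its children's answers. The *prompt* $\tau_t$ is the root's answer in round $t-1$, with $\tau_1$ a dummy value.

The prompts determine everything the root sends. So a regular leaf's answers are a fixed function of its input and the prompts so far. The answers of any other regular vertex are a fixed function of its children's answers and the prompts so far. **These are the only properties of the algorithm that we use, apart from the message lengths.** Until Step 3, we allow arbitrary prompts.

A *history* at a vertex $v$ is a sequence $h=(\tau_1,\sigma_1,\dots,\tau_t,\sigma_t)$ of prompts and answers, with $0\le t\le T$. Put $H=4r^2B$. There are at most $2^H$ prompt sequences and at most $2^{3H}$ histories at $v$.

An *explanation* of $h$ consists of an honest subtree at $v$, inputs for its leaves, and answer sequences for the omitted children, under which $v$ produces $h$. Define
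$$V_0(h,c)=\inf_{\text{explanations of }h}\ \max_{\text{kept leaves}}\|\text{input}-c\|,$$
with $V_0=\infty$ if there is no explanation. Any explanation can be continued for another round, and there are finitely many answers. Hence, if $t<T$,
$$\min_\sigma V_0(h\tau\sigma,c)=V_0(h,c)\quad\text{for every prompt }\tau.\tag{4}$$

We need a version of $V_0$ for a Gaussian cloud that may later be narrowed to a point in $q$ stages. Set $V_0(h,y,a)=V_0(h,y)$. Let $\Phi_1=\{\pi/2\}$, and let $\Phi_q=[0,\pi/2]$ for $q\ge2$. For $q\ge1$ and $a\ge0$, define
$$U_q(h,y,a)=\sup_{\varphi\in\Phi_q}\mathbb E\,V_{q-1}\big(h,\ y+(a\sin\varphi)g,\ a\cos\varphi\big),$$
$$V_q(h,y,a)=\max\Big\{U_q(h,y,a),\ \max_\tau\min_\sigma V_q(h\tau\sigma,y,a)\Big\}.$$
The second term is absent when $h$ has $T$ rounds.

**Lemma 3.**

1. *$V_q(h,y,a)$ is finite exactly when $h$ has an explanation. In that case,*
$$|V_q(h,y,a)-V_q(h,y',a')|\le\|y-y'\|+q|a-a'|.$$
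2. *$V_q(h,y,0)=V_0(h,y)$, and $V_q\le V_{q+1}$ for $q\ge1$.*
3. *After any prompt, some answer does not increase $V_q(\cdot,y,a)$. If $q\ge1$ and some answering strategy keeps $U_q(\cdot,y,a)\le R$ at $h$ and at all later histories, then $V_q(h,y,a)\le R$.*
4. *If $q'<q$ and $a'\le a$, with $a'=0$ when $q'=0$, then*
$$\mathbb E\,V_{q'}\big(h,\ y+\sqrt{a^2-a'^2}\,g,\ a'\big)\le V_q(h,y,a).$$

*Proof.* Item 1 and the equality in item 2 follow by induction on $q$ and backward induction on the length of $h$, using (4) and $\mathbb E\|g\|\le1$. Taking $\varphi=0$ gives $V_q\le U_{q+1}\le V_{q+1}$. Item 3 follows from (4) and the recursion. For item 4, use item 2 to replace $V_{q'}$ by $V_{q-1}$. The resulting expectation is at most $U_q$. ∎

Call $v$ *$(a,R)$-vague* if $V_{k-1}(\emptyset,y,a')\le R$ for all $y\in\mathbb R^d$ and all $0\le a'\le a$. At a leaf, $V_0(\emptyset,y)=0$. By Lemma 3, every leaf is therefore $(a,ka)$-vague.

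**Step 2: Increasing the scale.** Put $\eta=\sqrt{(\log B)/d}$. The factor $\sqrt{1-1/k}$ in the next lemma is the one familiar from dimension-free Helly theorems [11], [18].

**Lemma 4.** *There is $n\le B^K$, depending only on $r,F,d,B$, with the following property. If every port of an $n$-gadget is an $(a\sqrt{1-1/k},\,R)$-vague vertex of the tree, then the top $v$ of the gadget is $(a,\,R+Ka\eta)$-vague.*

*Proof.* The hypothesis persists when $a$ decreases. By continuity, it suffices to bound $V_{k-1}(\emptyset,y,a)$ at $v$ for fixed $y$ and $a>0$.

*The candidates.* Let $M=K_1B$, where $K_1$ is a large integer constant. We build a random hierarchy of *clusters*, each carrying a triple $(y_f,a_f,q_f)$. The top cluster carries $(y,a,k-1)$.

A cluster $f$ with $q_f\ge1$ has $M$ subclusters for each *grid angle* $\varphi\in\Phi_{q_f}\cap\frac{\pi}{2d}\mathbb Z$. Such a subcluster $e$ carries
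$$(y_f+\ell_eg_e,\ a_f\cos\varphi,\ q_f-1),\qquad \ell_e=a_f\sin\varphi,$$
where the $g_e$ are independent copies of $g$.

The clusters with $q_f=0$ have $a_f=0$. We call them *candidates* and denote their points by $c_1,\dots,c_n$. Their number is $n=M^{k-1}(d+1)^{k-2}\le B^K$. We identify them with the indices in Lemma 2.

Write $c_i=y+\sum_e\gamma_{i,e}g_e$, where $\gamma_{i,e}=\ell_e$ if candidate $i$ lies in cluster $e$, and $\gamma_{i,e}=0$ otherwise. The vectors $\gamma_i$ are deterministic and have norm $a$.

For a nonempty set $L$ of at most $k$ candidates, let $\gamma_L$ be the point of least norm in the affine hull of $\{\gamma_i:i\in L\}$. Put
$$y_L=y+\sum_e\gamma_{L,e}g_e,\qquad a_L^2=a^2-\|\gamma_L\|^2.$$
Then $y_{\{i\}}=c_i$ and $a_{\{i\}}=0$. For nonempty sets $L'\subseteq L\subseteq L''$, orthogonal projection gives
$$\gamma_{L'}-\gamma_L\perp\gamma_{L''},\qquad\|\gamma_{L'}-\gamma_L\|^2=a_L^2-a_{L'}^2.\tag{5}$$

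We also have
$$a_L\le a\sqrt{1-1/k}.\tag{6}$$
To see this, give the edge of the hierarchy above $e$ the length $\ell_e^2$. Every candidate is then at distance $a^2$ from the top. For real weights $(w_i)_{i\in L}$ with sum $1$,
$$\Big\|\sum_iw_i\gamma_i\Big\|^2=\sum_e\ell_e^2\Big(\sum_{i\in L\text{ lying in }e}w_i\Big)^2.$$
For almost every $u\in(0,a^2)$, the edges crossing distance $u$ partition $L$ into at most $k$ classes. By Cauchy–Schwarz, the squared class weights sum to at least $1/k$. Integrating over $u$ gives $\|\gamma_L\|^2\ge a^2/k$, which is (6).

*The strategy.* For a history $h$ at a port, abbreviate
$$W_L(h)=V_{|L|-1}(h,y_L,a_L).$$
Let $\Pi\le B^K$ be the number of ports, and put
$$\Delta=a\sqrt{2\log(2^{k+1}T\Pi)/d}\le Ka\eta.$$

We maintain a cluster called the *focus* and a set of *live* candidates. Initially the focus is the top cluster and all candidates are live. Subclusters of the focus are always killed whole. Let $L_p$ be the set of live candidates in the label of port $p$, and let $h_p$ be the history at $p$. We maintain the invariant
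$$W_L(h_p)\le R+(k-|L|)\Delta\quad\text{for all nonempty }L\subseteq L_p.\tag{7}$$
It holds initially by (6), the hypothesis and Lemma 3(2).

When a prompt arrives, we process the ports in a fixed order.

- If $L_p$ is empty, the port gives a default answer.
- Otherwise, it gives the first answer that does not increase $W_{L_p}$.
- If (7) is now violated for some $L'\subsetneq L_p$, the port *fails*. We then kill every subcluster of the focus that meets $L_p$.

A failure kills at most $k$ subclusters and empties $L_p$. The other live sets only shrink, so (7) is restored. No failure is possible when the focus is a single candidate. The remaining vertices of the gadget compute their answers according to the algorithm.

Between rounds, including before the first and after the last, the focus may move to a live subcluster, possibly several times. Each move kills all candidates outside the new focus, and so preserves (7).

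A *script* specifies all the prompts and all the moves of the focus. A run stops if its script calls for a move to a dead subcluster. There are at most $\Sigma=2^Hn(T+2)^k$ scripts. Put $\nu=\lceil\log_2\Sigma\rceil+2$.

*Claim A. With probability at least $3/4$, every script causes fewer than $\nu$ failures.*

Fix a script and a proposed list of its first $\nu$ failures. Each entry specifies a round, a port and a violating set $L'$. There are at most $(2^kT\Pi)^\nu$ lists. The script and the list determine the focus and all live sets up to the last listed failure, independently of the vectors $g_e$. We discard inconsistent lists, and define the ports' histories using these prescribed live sets.

Consider the $j$-th entry. Let $L$ be the live set of its port, let $L'$ be the violating set, and let $h$ be the port's history just after it answers. The failure implies the event
$$E_j:\quad W_{L'}(h)>W_L(h)+\Delta.$$
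The history $h$ is a function of the points $y_{L''}$, where $L''\supseteq L$ ranges over the live sets that this port has had. By (5), the vector $\xi=\gamma_{L'}-\gamma_L$ is orthogonal to each $\gamma_{L''}$.

Moreover, $\xi$ is supported on clusters strictly below the focus that contain a member of $L$. Just before the $j$-th failure, all candidates in these clusters are live. The events $E_1,\dots,E_{j-1}$ depend only on candidates in the labels of ports that have already failed. All of those candidates are dead, so their vectors $\gamma_i$ are orthogonal to $\xi$.

It follows that the Gaussian vector $y_{L'}-y_L$ is independent of $(h,y_L,E_1,\dots,E_{j-1})$. By (5), it is distributed as $\sqrt{a_L^2-a_{L'}^2}\,g$. If $W_L(h)=\infty$, the event $E_j$ does not occur. Otherwise, Lemma 3(1), Lemma 3(4) and (1) bound its conditional probability by
$$e^{-d\Delta^2/(2a^2)}=(2^{k+1}T\Pi)^{-1}.$$
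Multiplying over $j$ and summing over scripts and lists gives at most $\Sigma\,2^{-\nu}\le1/4$. This proves Claim A.

*Claim B. With probability at least $3/4$, the following holds for every cluster $f$ with $q_f\ge1$, every grid angle $\varphi$, and every history $h$ at $v$ that has an explanation. At least $M/2$ of the subclusters $e$ of $f$ with angle $\varphi$ satisfy*
$$V_{q_f-1}(h,y_e,a_e)\ \ge\ \mathbb E_g\,V_{q_f-1}\big(h,\ y_f+(a_f\sin\varphi)g,\ a_f\cos\varphi\big)-\frac{2a}{\sqrt d}.\tag{8}$$

The functions $V_q$ at $v$ depend only on the tree and the algorithm. Given $y_f$, the $M$ events (8) are independent. By (1), each has probability at least $1-e^{-2}>3/4$. Hoeffding's inequality and a union bound show that the stated property fails with probability at most $kn\,2^{3H}e^{-M/8}$.

We have $H=4r^2B$, $T\le B$ and $\log n\le k\log(K_1B(B+1))$. So for $K_1$ large enough, this probability is at most $1/4$, and also $k\nu<M/2$. This proves Claim B.

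Fix vectors $g_e$ for which both claims hold. In every run, fewer than $M/2$ subclusters of the current focus are dead. Put $\Delta'=2a/\sqrt d+ka/d$.

*Claim C. If a run has focus $f$ and history $h$ at $v$ between rounds, then*
$$V_{q_f}(h,y_f,a_f)\le R+k\Delta+q_f\Delta'.$$

We use induction on $q_f$. If $q_f=0$, the focus is a live candidate $i$. By (7), every port whose label contains $i$ has $V_0(h_p,c_i)\le R+k\Delta$. Take the honest subtree for $i$ from Lemma 2, and let its omitted children give the answers they gave in the run. Attach explanations at its ports. These can be chosen separately, since the ports have disjoint subtrees and see the same prompts. The result explains $h$, and taking infima gives the bound.

Now let $q_f\ge1$. Continuing the run without moving the focus is an answering strategy from $h$. Let $h'$ be $h$ or any later history under this strategy. For each live subcluster $e$ of $f$, some script agrees with the run so far and then moves the focus to $e$. By induction,
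$$V_{q_f-1}(h',y_e,a_e)\le R+k\Delta+(q_f-1)\Delta'.$$
In particular, $h'$ has an explanation.

For each grid angle, some live subcluster satisfies (8) at $h'$. This bounds the expectation in (8) at every grid angle. By Lemma 3(1), that expectation is $ka$-Lipschitz in $\varphi$, and every allowed angle is within $1/d$ of a grid angle. Hence
$$U_{q_f}(h',y_f,a_f)\le R+k\Delta+q_f\Delta'.$$
Lemma 3(3) completes the induction.

At the start of a run, Claim C gives $V_{k-1}(\emptyset,y,a)\le R+k\Delta+k\Delta'\le R+Ka\eta$. ∎

**Step 3: Proof of part (a).** Stack $J=\lceil k\log(d/\log B)\rceil$ layers of $n$-gadgets, so that each port of one layer is the top of a gadget in the next. This tree does not depend on the algorithm. Its height is at most $KJ\log B\le K\log d\log B$, which gives the size bound.

Put $a_j=\frac12(1-1/k)^{(J-j)/2}$. Then $a_0\le\eta$ and $\sum_ja_j\le k$. Start from the leaves and apply Lemma 4 to each layer. We find that the root is $(1/2,R_0)$-vague, where
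$$R_0=ka_0+K\eta\sum_ja_j\le K\eta.$$

At the root, always choose an answer that does not increase $V_1(\cdot,0,1/2)$, and use that answer as the next prompt. This produces a history $h$ of $T$ rounds with
$$\mathbb E\,V_0(h,g/2)\le R_0.$$
The prompts in $h$ are now the true ones. By induction on the round, every explanation of $h$ is an actual execution, and its adversary is $F$-local by Lemma 1. A fixed root agent has the same view in all of these executions, and hence the same output $z$.

Put $\delta=12R_0$. By Markov's inequality and (2), with probability at least $3/4$ the point $c=g/2$ satisfies
$$V_0(h,c)<\delta,\qquad\|c\|\le1,\qquad\|c-z\|\ge1/4.\tag{9}$$
For such a point, some explanation has all of its inputs in $\mathcal B(c,\delta)$. Since $P$ is nonexpansive and fixes $c$, the regular minimizers also lie in this ball. So does $x^*$, which lies in their convex hull. Thus $\rho\le\delta$ and $\|z-x^*\|\ge1/4-\delta$. When $d\ge K\log B$ with $K$ large, we have $d\ge64$ and $\delta\le1/8$. This proves (a).

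**Step 4: Proof of part (b).** The inputs in Step 3 depend on the algorithm, and hence on the seed. We add one layer to remove this dependence.

Let $Z$ be a maximal $\delta$-separated subset of $\mathbb R^d$. Let $[x]\in Z$ be a nearest point to $x$, so that $\|x-[x]\|\le\delta$. By a volume bound and greedy coloring, we can color $Z$ with $\chi=(6k+7)^d$ colors so that distinct points within distance $3(k+1)\delta$ have different colors.

Attach a $\chi^2$-gadget below each leaf of the tree from Step 3, and identify its indices with ordered pairs of colors. Since $J\log B\le Kd$, the new tree has height at most $Kd$. The network therefore has at most $e^{Kd}$ agents.

For each port label $\Lambda$, form a bipartite graph on two copies of $Z$. Join $u$ on the left to $w$ on the right if $\|u-w\|\le3\delta$ and their color pair belongs to $\Lambda$.

Every component of this graph has at most $k$ edges. Otherwise, some connected subgraph has $k+1$ edges, and two of them have the same color pair. All its vertices are within $3(k+1)\delta$ of each other, so those two edges have the same endpoints, a contradiction.

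Choose one vertex of each component as its representative. Let $\alpha_\Lambda(u)$ be the representative for $u$ on the left, and $\beta_\Lambda(w)$ the representative for $w$ on the right. Then
$$\|\alpha_\Lambda(u)-u\|\le3k\delta,\qquad\alpha_\Lambda(u)=\beta_\Lambda(w)\text{ whenever }u\text{ and }w\text{ are joined}.\tag{10}$$
For $u\in Z$, let *instance $u$* give the input $\alpha_\Lambda(u)$ to every new leaf with label $\Lambda$. These instances do not depend on the seed.

Now fix a seed. Define the answers of an old leaf "with input $x$" to be those it gives when its whole gadget is regular and each port with label $\Lambda$ has input $\beta_\Lambda([x])$. These answers are a function of $x$ and the prompts. Steps 1–3 therefore apply to the old tree, and give a history $h$ and an output $z$.

Let $c$ satisfy (9), and take an explanation of $h$ whose inputs lie in $\mathcal B(c,\delta)$. We realize it in instance $[c]$. If a kept old leaf has input $x$, then $\|[c]-[x]\|\le3\delta$. In its gadget, keep the honest subtree for the color pair of $([c],[x])$. By (10), each kept port has input
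$$\alpha_\Lambda([c])=\beta_\Lambda([x]).$$
Let the omitted children answer as they would under the inputs $\beta_\Lambda([x])$. The old leaf then behaves exactly as it does with input $x$. Hence the root agent outputs $z$.

All minimizers in instance $[c]$ lie within $(3k+1)\delta$ of $c$. So in this execution, when $d\ge K\log B$ with $K$ large,
$$\rho\le(3k+1)\delta\le\rho_0,\qquad\|z-x^*\|\ge1/4-(3k+1)\delta\ge1/8.$$

For every seed, the adversary thus succeeds on the random instance $[g/2]$ with probability at least $3/4$. The distribution of this instance does not depend on the seed. By averaging, there is a fixed instance on which the adversary succeeds with probability at least $3/4$ over the seed. This proves (b). ∎
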